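# Generalized gradient projection for minimax problems in smooth form: constant rank suffices if and only if the slack exponent is one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized gradient projection method of Ma, Zhang and Liu regularizes its projection matrix by the $p$th powers of the slacks, $p\ge1$. Its theory assumes linearly independent active gradients and is the same for every $p$. We study the method without that assumption, for continuously differentiable data and strictly feasible iterates. For smooth objectives, including the smooth form of a minimax problem, the constant rank condition guarantees stationarity of accumulation points if and only if $p=1$. For each $p>1$ the method can jam on a linear program in three variables. Slater's condition suffices for no $p$, and the version that treats the maximum directly can jam on affine data for every $p$. Finally, for smooth objectives and $p=1$, a stricter line search makes every accumulation point a Fritz John point without any constraint qualification.

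**MSC:** 90C30; 90C47; 65K05

**Keywords:** minimax problems; generalized gradient projection; constant rank condition; jamming; global convergence

## 1 Introduction

Many approximation and worst-case design problems take the form

$$\min F(x):=\max_{i\in I}f_i(x)\quad\text{s.t. } f_j(x)\le0,\ j\in J, \tag{1}$$

where $I$ and $J$ are finite and all functions are continuously differentiable on $R^n$. The smooth form of (1) is

$$\min_{x,z}\ z\quad\text{s.t. } f_i(x)-z\le0,\ i\in I;\qquad f_j(x)\le0,\ j\in J. \tag{2}$$

The active gradients of (2) are dependent whenever more than $n+1$ of its constraints are active. Three classes of feasible methods are relevant to this situation.

The first class finds a direction by solving an inequality constrained subproblem. Such methods can reach Fritz John points without a constraint qualification [1], although poorly designed ones can jam, that is, converge to a nonstationary point [2].

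The second class consists of affine scaling methods. Tsuchiya and Muramatsu [3] proved convergence on degenerate linear programs for steps of at most two thirds of the distance to the boundary. Mascarenhas [4] showed failure for the fraction $0.999$, and Saigal [5] studied scalings by other powers.

The third class uses linear systems or explicit formulas for nonlinear constraints. The classical QP-free methods assume linear independence [6]. Pu, Zhou and Zhang [7] dispense with it in a scheme based on the Fischer–Burmeister function. Generalized gradient projection methods [8] descend from Rosen's method [9], and Ma, Zhang and Liu [10] developed one for (1). It uses the matrix

$$P=E-N(N^TN+D)^{-1}N^T,$$

where $N$ collects gradients and $D$ is the diagonal matrix of the $p$th powers of the slacks. Their convergence theorems need Assumption A1 of [10], which amounts to linear independence of the active gradients of (2). The value of $p\ge1$ plays no role in them.

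However, $P$ exists whenever the slacks are positive, whatever the rank of $N$. *Does the method really need linear independence, and does the answer depend on $p$?* We know of no earlier treatment of this question. For strictly feasible iterates, our answers are as follows.

1. For smooth objectives and $p=1$, linear independence can be replaced by Janin's constant rank condition [11], for every backtracking factor (Theorem 1). This covers all linear constraints, however degenerate.
2. For every $p>1$ and every choice of the other parameters, this is false, even for linear programs (Theorem 4).
3. For $p=1$, constant rank cannot be replaced by Slater's condition (Theorem 5). Nor can (2) be replaced by the direct treatment of $F$ in [10] (Theorem 6).
4. For smooth objectives and $p=1$, the same direction and working set give Fritz John points with no constraint qualification, once two tests are added to the line search (Theorem 2).

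The reason for the first result is that, for $p=1$, the sum of the active slacks increases near a nonstationary point. This sum is linear in the slacks, so its increase survives steps that end arbitrarily close to the boundary. The use of homogeneity at a degenerate face is familiar from affine scaling [3], and the symmetric zigzags of Section 4 are in the spirit of [4].

Section 2 states the algorithms, Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Description of algorithms

Until Theorem 6 we consider

$$\min f_0(x)\quad\text{s.t. } s_j(x):=-f_j(x)\ge0,\ j\in J, \tag{3}$$

with continuously differentiable data. This is (1) with a single objective function, and it includes (2) after renaming. Let $X$ be the feasible set and $X^\circ=\{x:s_j(x)>0,\ j\in J\}$.

For $x^*\in X$ put $J_*=\{j\in J:s_j(x^*)=0\}$. The point $x^*$ is a *Fritz John point* if a nontrivial nonnegative combination of $\nabla f_j(x^*)$, $j\in J_*\cup\{0\}$, vanishes. It is *stationary* if the coefficient of $\nabla f_0(x^*)$ can be taken positive. We use two constraint qualifications at $x^*$.

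- **MFCQ** (Mangasarian–Fromovitz): some $u$ satisfies $\nabla s_j(x^*)^Tu>0$ for all $j\in J_*$.
- **CRCQ** (constant rank): for each $S\subseteq J_*$, the rank of $\{\nabla s_j(x):j\in S\}$ is constant near $x^*$.

Linear independence implies both, and affine constraints always satisfy CRCQ. Under MFCQ, a Fritz John point is stationary.

For $x\in X^\circ$ and a working set $L\subseteq J$, let $g=\nabla f_0(x)$ and $D_j=s_j(x)^p$. Following [10], define

$$N=(\nabla f_j(x))_{j\in L},\quad D=\operatorname{diag}(D_j)_{j\in L},\quad Q=(N^TN+D)^{-1}N^T,\quad P=E-NQ,$$

$$\mu=-Qg,\qquad \rho=\|Pg\|^2+\sum_{j\in L}\max\{-\mu_j,\mu_jD_j\},\qquad \kappa=\frac{\rho}{1+\|\mu\|_1}.$$

Here $E$ is the identity, and $P=E$ if $L=\emptyset$. Let $v_j=-1$ if $\mu_j<0$, and $v_j=D_j$ otherwise. Put

$$b_j=\kappa-v_j,\qquad d=-Pg-Q^Tb,\qquad \lambda=\mu+(N^TN+D)^{-1}b. \tag{4}$$

Part (ii) of the next lemma is contained in [10].

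**Lemma 1** *Let $x\in X^\circ$ and $L\subseteq J$.*

(i) *We have*

$$d+g=\sum_{j\in L}\lambda_j\nabla s_j,\qquad \nabla s_j^Td=b_j-D_j\lambda_j\quad(j\in L), \tag{5}$$

*and $d$ minimizes*

$$y\mapsto\|y+g\|^2+\sum_{j\in L}\frac{(\nabla s_j^Ty-b_j)^2}{D_j}. \tag{6}$$

(ii) $g^Td\le-\kappa$.

(iii) *The quantities $\kappa$ and $b$ are bounded on bounded subsets of $X^\circ$.*

*Proof* (i) By (4), $d=-g-N\lambda$ and $(N^TN+D)\lambda=b-N^Tg$. These give (5). Eliminating $\lambda$ from (5) gives the optimality condition for (6).

(ii) From $Pg=g+N\mu$ and $N^TPg=-D\mu$ we get $g^TPg=\|Pg\|^2+\mu^TD\mu$. Hence

$$g^Td=-g^TPg+\mu^Tb\le-\rho+\kappa\|\mu\|_1=-\kappa.$$

(iii) The same identity gives $\|Pg\|\le\|g\|$. Thus $\rho\le\|g\|^2+\max\{1,\|D\|\}\|\mu\|_1$, and the claim follows. □

**Algorithm A**

*Step 0.* Choose $x^0\in X^\circ$, $\alpha,\beta\in(0,1)$, $\varepsilon,\xi>0$ and $p\ge1$. Set $\varepsilon_0=\varepsilon$ and $k=0$.

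*Step 1.* Let $L_k=\{j\in J:s_j(x^k)\le\varepsilon_k\}$. Compute $\rho_k,\kappa_k,b^k,d^k,\lambda^k$ for $(x^k,L_k)$. If $\rho_k=0$, stop.

*Step 2.* Let $t_k$ be the largest $t\in\{\rho_k^\xi\beta^i:i=0,1,\dots\}$ such that

$$f_0(x^k+td^k)\le f_0(x^k)-\alpha t\kappa_k,\qquad x^k+td^k\in X^\circ. \tag{7}$$

*Step 3.* Set $x^{k+1}=x^k+t_kd^k$ and $\varepsilon_{k+1}=\min\{\varepsilon,\rho_k^\xi\kappa_k\}$. Increase $k$ and return to Step 1.

**Remark 1** This is the algorithm of [10] applied to (3), with the factor $\rho_k^\xi$ moved from the direction to the step size. The only change is strict feasibility. It is needed because $N^TN+D$ is singular at a boundary point with dependent active gradients.

**Algorithm B** Take $p=1$ and fix $M>0$. Run Algorithm A, requiring in Step 2 also that

$$t\big(\|\lambda^k\|+\|d^k\|^2\big)\le M, \tag{8}$$

$$s_j(x^k+td^k)\ge s_j(x^k)\exp(-t\lambda_j^k)+t\big(b_j^k-\kappa_k/2\big),\quad j\in L_k. \tag{9}$$

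The exponential in (9) has the form of the update in entropic mirror descent [12]. The two sides of (9) agree at $t=0$, and by (5) the derivative of the left side exceeds that of the right side by $\kappa_k/2$. Together with Lemma 1(ii), this shows that both line searches terminate. If $\rho_k=0$, then $\mu=0$ and $g=0$, so $x^k$ is stationary.

**Remark 2** Algorithm B needs no further factorization. Near a point with independent active gradients, $\lambda$ and $d$ are bounded. If the gradients are also Lipschitz there, (8) and (9) hold for all $t$ up to a constant multiple of $\kappa_k$. This is the same estimate as for the Armijo test.

## 3 Convergence analysis

Fix $x^*$ in the closure of $X^\circ$. "Near $x^*$" means for all $x\in X^\circ$ in a sufficiently small ball about $x^*$ and all $L\subseteq J$. The letters $c,C$ denote positive constants that may change from line to line and remain valid when the ball is shrunk. Near $x^*$ we have $D_j\ge c$ for $j\notin J_*$, so (5) gives

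$$|\lambda_j|\le C(1+\|d\|),\qquad j\in L\setminus J_*. \tag{10}$$

**Lemma 2** *If MFCQ holds at $x^*$, then $\kappa\ge c\min\{1,\rho\}$ near $x^*$. If $x^*$ is not a Fritz John point, then near $x^*$*

$$\rho\ge c,\qquad\kappa\ge c,\qquad b_j-\kappa/2\ge c\quad(j\in L\cap J_*).$$

*Proof* Choose $u$ with $\nabla s_j^Tu\ge1$ near $x^*$ for $j\in J_*$. By the definition of $\rho$, we have $\mu_j\ge-\rho$ for all $j\in L$, and $|\mu_j|\le C\rho$ for $j\in L\setminus J_*$. Hence $\mu_j\nabla s_j^Tu\ge|\mu_j|-C\rho$ for every $j\in L$. Taking the inner product of $Pg=g-\sum_L\mu_j\nabla s_j$ with $u$, we obtain

$$-g^Tu+\|\mu\|_1\le C(\sqrt\rho+\rho). \tag{11}$$

Thus $1+\|\mu\|_1\le C(1+\rho)$, which proves the first assertion.

If $x^*$ is not a Fritz John point, Gordan's theorem provides such a $u$ that also satisfies $-g^Tu\ge1$ near $x^*$. Then (11) gives $\rho\ge c$, and so $\kappa\ge c$. Finally, $b_j\ge\kappa-D_j$, and $D_j\to0$ as $x\to x^*$ for $j\in J_*$. □

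We use the following fact [13]. Suppose that finitely many vectors $a_j$ span a Euclidean space $V$, and let $w_j>0$. Then the minimizer of $\sum_jw_j(a_j^Ty-b_j)^2$ over $V$ is a convex combination of the solutions in $V$ of the systems $a_j^Ty=b_j$, $j\in S$, where $\{a_j\}_{j\in S}$ is a basis of $V$.

Part (iv) of the next lemma is the key identity. Part (iii) is essentially known [14].

**Lemma 3** *Suppose that CRCQ holds at $x^*$. Then, as $x\to x^*$ in $X^\circ$:*

(i) *$\|d\|\le C$ for every $L$;*

(ii) *there are vectors $h(x)\to0$ with $\nabla s_j(x)^Th(x)=(1+o(1))s_j(x)$ for all $j\in J_*$;*

(iii) *MFCQ holds at $x^*$;*

(iv) *if $p=1$ and $J_*\subseteq L$, then*

$$\sum_{j\in J_*}\nabla s_j^Td=\sum_{j\in J_*}b_j+o(1). \tag{12}$$

*Proof* Call $S\subseteq J_*$ independent if its gradients are linearly independent. By CRCQ, this property does not depend on the point near $x^*$. By continuity, for independent $S$ the least-norm solution of $\nabla s_j(x)^Ty=z_j$, $j\in S$, satisfies $\|y\|\le C\|z\|$.

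(i) Let $\bar y$ minimize $\sum_{j\in L\cap J_*}(\nabla s_j^Ty-b_j)^2/D_j$ over the span of the gradients involved. It also minimizes this sum over $R^n$. The quoted fact and Lemma 1(iii) give $\|\bar y\|\le C$. Comparing the values of (6) at $d$ and $\bar y$ yields

$$\|d+g\|^2\le\|\bar y+g\|^2+\sum_{j\in L\setminus J_*}\frac{(\nabla s_j^T\bar y-b_j)^2}{D_j}\le C.$$

(ii) Scan $J_*$ in order of nondecreasing $s_j(x)$. Keep an index if it forms an independent set with those already kept. Let $h$ be the least-norm solution of $\nabla s_j(x)^Th=s_j(x)$ for the kept indices. Then $h\to0$.

Let $j$ be a discarded index, and let $S$ consist of the indices kept before it. The set $S$ is nonempty, since otherwise CRCQ would force $s_j\equiv0$ near $x^*$. Complete $s_S=(s_i)_{i\in S}$ to a $C^1$ coordinate system at $x^*$. By CRCQ, the derivatives of $s_j$ in the added coordinates vanish. Hence $s_j=\phi(s_S)$ near $x^*$, with $\phi\in C^1$ and $\phi(0)=0$. Therefore

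$$\nabla s_j^Th=\nabla\phi(s_S)^Ts_S=s_j+o(\|s_S\|).$$

The ordering gives $\|s_S\|\le Cs_j$. Only finitely many pairs $(S,j)$ occur, so (ii) follows.

(iii) Otherwise, Gordan's theorem gives a relation $\sum_{j\in S}\nu_j\nabla s_j(x^*)=0$ with $\emptyset\ne S\subseteq J_*$ and all $\nu_j>0$. The kernel of a continuous matrix of constant rank varies continuously. So a relation with positive coefficients also holds at nearby $x\in X^\circ$. Its inner product with $h(x)$ contradicts (ii).

(iv) Take the inner product of the first equation of (5) with $h$. By (i), (ii) and (10),

$$\sum_{j\in J_*}(1+o(1))s_j\lambda_j=o(1).$$

For $p=1$ we have $s_j\lambda_j=b_j-\nabla s_j^Td$, which is bounded. This proves (12). □

From now on, $x^*$ is an accumulation point of an infinite sequence generated by one of the algorithms. By (7), $f_0(x^k)$ decreases to $f_0(x^*)$, and

$$\sum_kt_k\kappa_k<\infty. \tag{13}$$

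Let $\mathcal B$ be a sufficiently small closed ball of radius $r$ about $x^*$, and let $\mathcal K=\{k:x^k\in\mathcal B\}$.

**Lemma 4** *If $x^*$ is not a Fritz John point, then:*

(i) $\sum_{k\in\mathcal K}t_k<\infty$;

(ii) *$J_*\subseteq L_k$ whenever $k-1,k\in\mathcal K$;*

(iii) *$J_*\ne\emptyset$, and $\sigma_k:=\min_{j\in J_*}s_j(x^k)\to0$ along $\mathcal K$.*

*Proof* Part (i) follows from (13) and Lemma 2. That lemma also gives $\varepsilon_k\ge c$ when $k-1\in\mathcal K$, which proves (ii) for small $r$.

If (iii) fails, a subsequence indexed in $\mathcal K$ converges to a point of $X^\circ$. Along it, $\lambda^k$ and $d^k$ are bounded and $\rho_k,\kappa_k\ge c$. First-order expansions, uniform along this subsequence, show that (7)–(9), as far as they apply, hold on a fixed interval $(0,\bar t]$. Hence $t_k\ge\min\{c^\xi,\beta\bar t\}$ along it, contrary to (i). □

**Theorem 1** *Let $p=1$. Every accumulation point of Algorithm A at which CRCQ holds is a stationary point of* (3).

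*Proof* Suppose that $x^*$ is not stationary. By Lemma 3(iii), it is not a Fritz John point. Lemmas 3(i) and 4(i) give

$$\sum_{k\in\mathcal K}\|x^{k+1}-x^k\|<\infty.$$

So the sequence never leaves $\mathcal B$ after a sufficiently late iterate within $r/2$ of $x^*$. It therefore converges to $x^*$, and $t_k\to0$. By Lemma 4, $\emptyset\ne J_*\subseteq L_k$ for large $k$.

Let $\Phi=\sum_{j\in J_*}s_j$. Since $d^k$ is bounded, (12) and Lemma 2 give

$$\Phi(x^{k+1})-\Phi(x^k)=t_k\Big(\sum_{j\in J_*}b_j^k+o(1)\Big)>0$$

for large $k$. This is impossible, because $\Phi(x^k)>0$ and $\Phi(x^k)\to\Phi(x^*)=0$. □

Without CRCQ the directions may be unbounded and (12) may fail. For Algorithm B we replace the sum of the slacks by a weighted geometric mean.

**Theorem 2** *Every accumulation point of Algorithm B is a Fritz John point of* (3). *In particular, it is stationary if MFCQ holds there.*

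*Proof* Suppose that $x^*$ is not a Fritz John point. For $k\in\mathcal K$ put

$$\gamma_k=\min\{1,t_k/\sigma_k\},\qquad m_k=\max\{t_k,\sigma_k\}.$$

Then $t_k=\gamma_km_k$, and $m_k\to0$ along $\mathcal K$ by Lemma 4. We proceed in three steps.

*A. Size of a step.* For small $r$, we have $\sigma_k\le1$ and every slack is at least $\sigma_k$. Multiplying $(N^TN+D)\lambda^k=b^k-N^Tg$ by $\lambda^k$ gives

$$\|N\lambda^k\|^2+\sigma_k\|\lambda^k\|^2\le C\|\lambda^k\|.$$

Thus $\|\lambda^k\|\le C/\sigma_k$ and $\|d^k\|\le C/\sqrt{\sigma_k}$. We use these bounds when $t_k\le\sigma_k$, and (8) otherwise, to get

$$t_k\|\lambda^k\|\le C\gamma_k,\qquad t_k\|d^k\|\le C\gamma_k\sqrt{m_k}. \tag{14}$$

In particular, the step lengths tend to zero along $\mathcal K$.

*B. An increasing potential.* By Gordan's theorem there is $u$ such that the numbers $a_j=\nabla s_j(x^*)^Tu$, $j\in J_*$, are positive and sum to one. Put

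$$\Psi_k=\sum_{j\in J_*}a_j\ln s_j(x^k),$$

so that $\exp\Psi_k\ge\sigma_k$.

Let $k-1,k\in\mathcal K$. By (9), Lemma 2 and Lemma 4(ii),

$$s_j(x^{k+1})\ge s_j(x^k)\exp(-t_k\lambda_j^k)+ct_k,\qquad j\in J_*.$$

Since $|t_k\lambda_j^k|\le M$, it follows that $\sigma_{k+1}\ge cm_k$ and

$$\ln s_j(x^{k+1})-\ln s_j(x^k)\ge-t_k\lambda_j^k+\ln\big(1+ct_k/s_j(x^k)\big).$$

The last logarithm is nonnegative, and it is at least $c\gamma_k$ for an index of smallest slack. Hence

$$\Psi_{k+1}-\Psi_k\ge c\gamma_k-t_k\sum_{j\in J_*}a_j\lambda_j^k.$$

Let $\eta(r)$ be the maximum of $\|\nabla s_j(x)-\nabla s_j(x^*)\|$ over $x\in\mathcal B$ and $j\in J_*$. Take the inner product of the first equation of (5) with $u$. By (10) and (14), for large $k$,

$$t_k\Big|\sum_{j\in J_*}a_j\lambda_j^k\Big|\le Ct_k\big(1+\|d^k\|+\eta(r)\|\lambda^k\|\big)\le C\big(\sqrt{m_k}+\eta(r)\big)\gamma_k.$$

Now fix $r$ small enough. Then $\Psi_{k+1}-\Psi_k\ge c\gamma_k$ for all large $k$ with $k-1,k\in\mathcal K$.

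*C. The iterates cannot leave.* Put $W_k=\exp(\Psi_k/4)$. For the same indices $k$, since $\gamma_k\le1$,

$$W_{k+1}-W_k\ge c\gamma_kW_{k+1}\ge c\gamma_km_k^{1/4}.$$

With (14) this gives

$$\|x^{k+1}-x^k\|\le Cm_k^{1/4}(W_{k+1}-W_k). \tag{15}$$

Choose a large $k_0$ with $\|x^{k_0-1}-x^*\|<r/4$. By step A, $\|x^{k_0}-x^*\|<r/2$. Suppose that $x^{k_0},\dots,x^{k_1}\in\mathcal B$. Then $x^{k_1+1}$ lies within $2r$ of $x^*$, so $W_{k_1+1}\le C$. Summing (15), we obtain

$$\|x^{k_1+1}-x^{k_0}\|\le C\sup_{k\in\mathcal K,\,k\ge k_0}m_k^{1/4}<r/2,$$

provided $k_0$ is large enough. By induction, all later iterates lie in $\mathcal B$.

Thus $W_k$ is positive and eventually increasing. But $W_k\to0$ along any subsequence with $x^k\to x^*$, a contradiction. □

The strong convergence theorem of [10] also extends.

**Theorem 3** *Let $x^*$ be an isolated accumulation point, either of Algorithm A with $p=1$ and CRCQ at $x^*$, or of Algorithm B with MFCQ at $x^*$. Then $x^k\to x^*$.*

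*Proof* Since $t_k\le\rho_k^\xi$, Lemma 2 gives $\kappa_k\ge c\min\{1,t_k^{1/\xi}\}$ on $\mathcal K$. By (13), $t_k\to0$ along $\mathcal K$. By Lemma 3(i) or (8), the step lengths also tend to zero along $\mathcal K$.

Choose $r$ so that $x^*$ is the only accumulation point in $\mathcal B$. The shell $r/2\le\|x-x^*\|\le r$ contains finitely many iterates, and late steps from inside are too short to cross it. So the sequence eventually stays in $\mathcal B$ and converges to $x^*$. □

**Corollary 1** *Apply the algorithms to* (2), *starting with $z^0>F(x^0)$ and $f_j(x^0)<0$ for $j\in J$. Let $(x^*,z^*)$ be an accumulation point.*

(i) *For Algorithm A with $p=1$ and affine data, $x^*$ solves* (1).

(ii) *For Algorithm B, $x^*$ is stationary for* (1) *if $J=\emptyset$, or if the constraints of* (1) *satisfy MFCQ at $x^*$.*

*Proof* In case (i), problem (2) is a linear program, so Theorem 1 applies and stationary points are optimal. In case (ii), a direction with a large $z$-component shows that (2) satisfies MFCQ, so Theorem 2 applies. At a stationary point of (2), the multipliers indexed by $I$ sum to one. Hence $z^*=F(x^*)$, and the stationarity conditions are those of (1). □

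## 4 Counterexamples

Throughout this section the parameters $\alpha,\beta,\varepsilon,\xi$ are arbitrary. The first two examples have variables $(y,w)\in R^2\times R$ and the form

$$\min\,-w\quad\text{s.t. } s_j(y)\ge0\ \ (j=1,\dots,m),\qquad w\le\varepsilon+2, \tag{16}$$

where each $s_j$ is concave and $s_j(0)=0$.

Start with $w^0=0$. As long as $w\le1$ and all $s_j(y)\le\min\{\varepsilon,1\}$, induction shows that the working set is $\{1,\dots,m\}$. Indeed, for this set $N^Tg=0$, so

$$\mu=0,\qquad\rho=\kappa=1,\qquad b_j=1-s_j^p.$$

The $w$-component of the direction is $1$, the Armijo test always holds, and the trial steps are the powers of $\beta$. We write $d(y)=(d_1,d_2)$ for the $y$-component, which is determined by (5).

It therefore suffices to find powers $t_k$ of $\beta$ with $\sum_kt_k\le1$, and sufficiently small strictly feasible points $y^k\to0$, such that

$$y^{k+1}=y^k+t_kd(y^k),\qquad y^k+\beta^{-1}t_kd(y^k)\ \text{is infeasible}. \tag{17}$$

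By convexity, all longer trial steps are then infeasible too. So Algorithm A generates these points and converges to a point with $w\le1$, which is not stationary. The nonstrict feasibility test of [10] produces the same sequence.

We solve (17) by Tychonoff's fixed point theorem: every continuous self-map of a countable product of compact intervals has a fixed point.

**Theorem 4** *Let $p>1$. For all sufficiently small $\delta>0$, there is a strictly feasible starting point from which Algorithm A converges to a nonstationary point of the linear program* (16) *with*

$$s_1=y_1,\qquad s_2=2y_1+\delta y_2,\qquad s_3=y_2,\qquad s_4=\delta y_1+2y_2.$$

*Proof* Put

$$q=2^{1-p},\qquad a=\frac{1+q}{1+2q}\in\Big(\frac12,1\Big),\qquad R(V)=\frac12\Big(\frac{\delta}{(1+2q)^2V}\Big)^{1/p}.$$

Consider points $y>0$ with $y_1/y_2=R(V)$, where $V$ lies in a fixed compact subset of $(0,\infty)$. As $\delta\to0$, we have $R(V)\to0$. Because $p>1$, we also have $\delta/R(V)\to0$.

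Write $\ell_j=b_j-\nabla s_j^Td$. Eliminating $\lambda$ from (5) gives

$$\begin{aligned}
y_1^pd_1&=\ell_1+2(y_1/s_2)^p\ell_2+\delta(y_1/s_4)^p\ell_4,\\
y_2^pd_2&=\ell_3+2(y_2/s_4)^p\ell_4+\delta(y_2/s_2)^p\ell_2.
\end{aligned}$$

As $\delta\to0$ and $y\to0$, the coefficients of this linear system converge, uniformly in $V$, to those of the nonsingular system

$$\begin{aligned}
0&=1-d_1+q(1-2d_1),\\
0&=1-d_2+q(1-2d_2)+(1+2q)^2V(1-2d_1).
\end{aligned}$$

Hence

$$d(y)=(a+e_1,\ a-V+e_2), \tag{18}$$

where the errors $e_1,e_2$ are continuous in $y$ and tend to zero uniformly.

Let $t_k=\beta^{k+k_0}$. We seek $y^k=t_kU_k\,(R(V_k),1)$ for even $k$, and the same with the coordinates exchanged for odd $k$. The constraints are symmetric under this exchange. By (18), the equation in (17) becomes

$$\begin{aligned}
U_{k+1}&=\beta^{-1}\big(a+e_1+U_kR(V_k)\big),\\
V_k&=U_k+a+e_2-\beta U_{k+1}R(V_{k+1}),
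\end{aligned} \tag{19}$$

with $e_1,e_2$ evaluated at $t_kU_k(R(V_k),1)$. Add the equation $U_0=a/\beta$, and consider the product of the intervals

$$|U_k-a/\beta|\le\tfrac14,\qquad |V_k-a/\beta-a|\le\tfrac12\qquad(k\ge0).$$

All these intervals lie in $(0,\infty)$. For small $\delta$ and large $k_0$, the right-hand sides define a continuous self-map of the product. A fixed point solves (19), and the resulting points $y^k$ are strictly feasible and tend to zero.

At the trial step $t_k/\beta$, the larger coordinate of $y^k$ becomes

$$t_k\big[(1-\beta^{-1})U_k+U_{k+1}R(V_{k+1})\big].$$

This is negative for small $\delta$, so (17) holds. □

This linear program satisfies CRCQ and MFCQ everywhere. Its constraints $s_2$ and $s_4$ are redundant, and deleting them restores linear independence. The next example is convex and satisfies Slater's condition, hence MFCQ, but violates CRCQ at $y=0$.

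**Theorem 5** *Let $p=1$. For all sufficiently large $\Lambda$, there is a strictly feasible starting point from which Algorithm A converges to a nonstationary point of* (16) *with*

$$s_1=y_1-\Lambda y_2^2,\qquad s_2=3y_1-2\Lambda y_2^2.$$

*Proof* Choose a power $\theta<1$ of $\beta$ with $\theta/(1-\theta^2)<\beta^{-2}-\beta^{-1}$. Put

$$\bar U=(1-\theta^2)^{-1},\qquad\bar V=(1+\theta)^{-1/2}.$$

Then $\bar U-\bar V^2=\theta/(1-\theta^2)>0$. Let $\mathcal S$ be a small closed square centered at $(\bar U,\bar V)$ on which $U>V^2$ and $V>0$. For $t>0$ and $(U,V)\in\mathcal S$, the points $y=(tU,\pm V\sqrt{t/\Lambda})$ are strictly feasible.

At such a point put $\chi=\Lambda y_2d_2$. Equations (5) read

$$d_1=\lambda_1+3\lambda_2,\qquad \chi=-2\Lambda tV^2(\lambda_1+2\lambda_2),$$

$$d_1-2\chi=b_1-s_1\lambda_1,\qquad 3d_1-4\chi=b_2-s_2\lambda_2.$$

Since $s_j\le Ct$, the first pair gives $|s_j\lambda_j|\le C(t|d_1|+|\chi|/\Lambda)$. The second pair then shows that $(d_1,\chi)\to(-1,-1)$, uniformly on $\mathcal S$, as $t\to0$ and $\Lambda\to\infty$.

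Let $t_k=\theta^{2(k+k_0)}$ and seek $y^k=(t_kU_k,(-1)^kV_k\sqrt{t_k/\Lambda})$. The equation in (17) becomes $\theta^2U_{k+1}=U_k+d_1$ and $V_k^2+\theta V_kV_{k+1}=-\chi$, that is,

$$U_k=\theta^2U_{k+1}-d_1,\qquad V_k=\tfrac12\Big(\sqrt{\theta^2V_{k+1}^2-4\chi}-\theta V_{k+1}\Big), \tag{20}$$

with $d_1$ and $\chi$ evaluated at $y^k$. For $d_1=\chi=-1$, the right-hand sides fix $(\bar U,\bar V)$ and have Lipschitz constant at most $\theta$ in the maximum norm. They therefore map $\mathcal S$ into its interior. Thus, for large $\Lambda$ and $k_0$, the actual right-hand sides define a continuous self-map of $\prod_{k\ge0}\mathcal S$. A fixed point solves (20).

Finally,

$$t_k^{-1}s_1\big(y^k+\beta^{-1}t_kd(y^k)\big)=U_k+\frac{d_1}{\beta}-\Big(V_k+\frac{\chi}{\beta V_k}\Big)^2.$$

At $(\bar U,\bar V)$ with $d_1=\chi=-1$, this equals $\theta/(1-\theta^2)+\beta^{-1}-(1+\theta)\beta^{-2}<0$. It stays negative if $\mathcal S$ is chosen small and then $\Lambda,k_0$ large. Hence (17) holds. □

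We now turn to the direct treatment of (1) in [10]. There one picks $l\in I$ with $f_l(x)=F(x)$ and sets $g=\nabla f_l(x)$. In forming the working set and the direction, the inequalities $f_i-f_l\le0$, $i\ne l$, count as additional constraints. With

$$\bar\omega=\max\Big\{0,\sum_{i\in L\cap I}\mu_i-1\Big\},$$

one adds $\bar\omega^2$ to $\rho$, and $\bar\omega$ to $v_i$ for $i\in L\cap I$. The line search (7) is applied to $F$ and the original constraints.

**Theorem 6** *Let $p\ge1$. There is $\bar y>0$ such that the direct method, with strictly feasible iterates, converges to a nonstationary point of*

$$\min_{(y,w)\in R^2}\ \max\{4y-w,\ 3y-w\}\quad\text{s.t. } y\ge0,\quad w\le\varepsilon+2$$

*from every starting point with $0<y^0\le\bar y$ and $w^0\le0$.*

*Proof* For $y>0$ we have $g=(4,-1)^T$. Suppose that $L$ consists of the second objective function and the constraint $y\ge0$. Both slacks equal $y$, and both columns of $N$ equal $(-1,0)^T$. Thus $\mu=4(2+y^p)^{-1}(1,1)^T$. As $y\to0$,

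$$Pg\to(0,-1)^T,\quad\bar\omega\to1,\quad\rho\to2,\quad\kappa\to\tfrac25,\quad b\to\big(-\tfrac35,\tfrac25\big)^T,\quad d\to\big(-\tfrac1{10},1\big)^T.$$

Choose $\bar y\le\min\{\varepsilon,1/11\}$ so that $\rho^\xi\kappa\ge1/3$ and $0<d_2\le-11d_1$ for $0<y\le\bar y$. By induction, the working set is always the one assumed, $y^k$ decreases and remains positive, and $w^k$ increases with

$$w^k\le w^0+11(y^0-y^k)\le1.$$

The sequence therefore converges to a point with $w\le1$, which is not stationary. □

## 5 Conclusions

The exponent $p$ has no influence on the theory under linear independence, but it decides what happens at degenerate points. For smooth objectives and strictly feasible iterates, the table shows whether each assumption guarantees that an accumulation point is stationary.

| Assumption at the point | Algorithm A, $p=1$ | Algorithm A, $p>1$ | Algorithm B |
|---|---|---|---|
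| CRCQ | yes (Theorem 1) | no (Theorem 4) | yes (Lemma 3, Theorem 2) |
| MFCQ | no (Theorem 5) | no (Theorem 4) | yes (Theorem 2) |

For minimax problems these guarantees apply to the smooth form (2). By Theorem 6, the direct method can fail even on affine data.

Theorems 4 and 5 construct particular starting points, and we have not determined whether jamming there occurs on a set of positive measure. We have also not studied convergence rates or numerical performance.
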